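\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1: }}{\hfill$\blacksquare$\par}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ty}{\tilde{\bm{y}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Empirical Bayes Estimation for Group Lasso and Radial Regularizers: The Exact Design Condition for Automatic Relevance Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the empirical Bayes choice of the regularization parameter in linear regression, for the group lasso and other regularizers that depend only on the Euclidean norm.
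Yoshida and Watanabe determined when the group lasso estimator diverges, which is the mechanism of automatic relevance determination (ARD), for whitened designs with one or three parameters.
They conjectured that the marginal likelihood is quasiconcave for every design.
We prove that, in every dimension and for every radial regularizer, it is quasiconcave for all responses if and only if the Gram matrix $A$ satisfies $\tr A^2\le 2a_{\min}\tr A$, where $a_{\min}$ is the smallest nonzero eigenvalue.
The same inequality is necessary and sufficient for their ARD threshold to be correct for all responses.
Under this condition, we locate the group lasso estimator with $m$ parameters within a factor $1+O(1/m)$ in terms of the ridge estimator.
For whitened designs, we give explicit two-sided bounds with optimal constants for every $m$.
\end{abstract}

\section{Introduction}
Regularization controls overfitting by penalizing large regression coefficients.
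Ridge, lasso~\cite{tibshirani} and group lasso~\cite{yuanlin} are standard examples, and each requires a choice of the penalty strength $\lambda$.
The empirical Bayes method makes this choice by maximizing the marginal likelihood $Z(\lambda)$.
When the maximum is at $\lambda=\infty$, the penalized coefficients are removed from the model.
This effect is called automatic relevance determination (ARD)~\cite{mackay,tipping}.

For Gaussian priors, $Z$ has a closed form.
Its maximizer is explicit for a single coefficient~\cite{faul} and for orthogonal designs~\cite{nakajima,aravkin}.
For other designs, it is known from variance component models that the likelihood equations can have several solutions~\cite{gross}.
A parallel question arises for cross-validation.
Stephenson et al.~\cite{stephenson} showed, under further assumptions, that the leave-one-out loss of ridge regression is quasiconvex when the spectrum of the design is sufficiently flat.

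Less is known for non-conjugate priors.
Yoshida and Watanabe solved the one-parameter lasso~\cite{yw2018}, and then the group lasso with a whitened design and $m=1$ or $m=3$ parameters~\cite[Thm.~1]{yw2025}.
For a general design $\Phi$ and response $\by$, they obtained the rule that ARD occurs exactly when $\|\Phi^\tp\by\|_2\le\|\Phi\|_F$, assuming that $Z$ is quasiconcave~\cite[Thm.~2]{yw2025}.
They conjectured that this assumption always holds for ridge, lasso and group lasso~\cite[Conj.~1]{yw2025}.
M\"oderl, Leitinger and Fleury~\cite{moderl} later treated one scalar coefficient with a general symmetric scale prior.
They gave sufficient conditions for a finite and for an infinite estimate, and these are complementary when the likelihood is Gaussian.

This paper determines exactly which designs make the rule valid, in any dimension, for the whole class of radial regularizers.
The contributions are as follows.
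\begin{enumerate}
\item We extend the group lasso theorem of \cite{yw2025} to every $m$ and replace whitening by a trace inequality.
We bound the estimator from both sides, with optimal constants in the whitened case (Thm.~\ref{thm:GL}).
\item For each radial regularizer, we prove that the trace inequality is necessary and sufficient both for quasiconcavity and for the ARD rule to hold for all responses (Thm.~\ref{thm:radial}).
Convexity, homogeneity, prior moments and full rank are not required.
In particular, the conjecture of \cite{yw2025} fails for the group lasso already when $m=n=2$.
\item We give a sufficient condition for ARD that is valid for every design.
We also show that a homogeneous non-radial regularizer cannot make the rule valid under a weaker condition on the singular values (Section~\ref{sec:discussion}).
\end{enumerate}
The proofs use three classical tools: Pr\'ekopa's theorem~\cite{prekopa}, sign-change arguments from the theory of total positivity~\cite{karlin}, and the gamma mixture representation of the group lasso prior~\cite{kyung}.
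The main new step is a convolution identity for the average of the likelihood over a ball, which replaces the explicit integration used in \cite{yw2025}.

\section{Problem Statement}
This section fixes the model and the estimator.

\subsection{Regularized Linear Regression Model}
Let $\Phi\in\setR^{n\times m}$ be a nonzero design matrix and let $\by\in\setR^n$.
The likelihood and the prior of $\bw\in\setR^m$ are
\begin{align}
p(\by|\bw)=(2\pi)^{-n/2}e^{-\frac12\|\by-\Phi\bw\|_2^2},\qquad
p(\bw|\lambda)=\frac{e^{-\lambda h(\bw)}}{C(\lambda)},\qquad
C(\lambda)=\int e^{-\lambda h(\bw)}d\bw .
\end{align}
We call $h$ a \emph{radial regularizer} if
\begin{enumerate}
\item $h(\bw)=\eta(\|\bw\|_2)$, where $\eta$ is continuous and strictly increasing on $[0,\infty)$ and $\eta(0)=0$;
\item $\{\lambda>0: C(\lambda)<\infty\}=(\lambda_0,\infty)$ for some $\lambda_0\in[0,\infty)$.
\end{enumerate}
Examples with $\lambda_0=0$ are ridge, $h=\frac12\|\bw\|_2^2$, group lasso, $h=\|\bw\|_2$, every power $\|\bw\|_2^\kappa$ with $\kappa>0$, and sums of these.
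The penalty $\log(1+\|\bw\|_2)$ is an example with $\lambda_0=m$.

Put $A:=\Phi^\tp\Phi$ and $\bb:=\Phi^\tp\by$, so that $\tr A=\|\Phi\|_F^2$.
Let $a_1,\dots,a_m$ be the eigenvalues of $A$, with orthonormal eigenvectors $\bm e_i$, and put $b_i:=\bm e_i^\tp\bb$.
Note that $b_i=0$ whenever $a_i=0$.
With $a_{\min}$ the smallest nonzero eigenvalue, the \emph{trace condition} is
\begin{align}
\tr A^2\le 2a_{\min}\tr A,
\qquad\text{equivalently}\qquad
\sum_{j:a_j>0}\Bigl(\frac{a_j}{a_{\min}}-1\Bigr)^2\le\rank\Phi . \label{eq:trace}
\end{align}
It holds under the whitening condition $A=nI$, and more generally whenever all nonzero eigenvalues lie within a factor of two of each other.

\subsection{Empirical Bayes Estimation}
The marginal likelihood is $Z(\lambda)=\int p(\by|\bw)p(\bw|\lambda)d\bw$.
Put $Z_\infty:=p(\by|\bm0)$ and
\begin{align}
f(\bw):=\exp\Bigl(\bb^\tp\bw-\frac12\bw^\tp A\bw\Bigr),\qquad
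z(\lambda):=\frac{Z(\lambda)}{Z_\infty}=E_{p(\bw|\lambda)}[f(\bw)] .
\end{align}
The function $f$ is log-concave and satisfies $0<f\le e^{\|\by\|_2^2/2}$.
Proposition~\ref{prop:transfer} below shows that $Z(\lambda)\to Z_\infty$ as $\lambda\to\infty$.
We therefore set $Z(\infty):=Z_\infty$ and define the empirical Bayes estimator $\hat\lambda$ as a maximizer of $Z$ on $(\lambda_0,\infty]$.
ARD is the case $\hat\lambda=\infty$, in which $\bw$ is estimated as $\bm0$.
The subscripts ``ridge'' and ``GL'' indicate the regularizer.

\section{Main Theorems}
Section~\ref{sec:GL} treats the group lasso, and Section~\ref{sec:radial} treats all radial regularizers.
The proofs for Section~\ref{sec:radial} do not use Section~\ref{sec:GL}.

\subsection{Empirical Bayes Estimator for Group Lasso Model}\label{sec:GL}
\begin{theorem}\label{thm:GL}
Let $m$ and $n$ be arbitrary and let $\Phi$ satisfy \eqref{eq:trace}.
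Then the empirical Bayes estimator for the group lasso is unique, and
\begin{align}
\hat\lambda_{\rm GL}=
\begin{cases}
\infty & (\text{if }\|\Phi^\tp\by\|_2\le\|\Phi\|_F),\\
\lambda^*_{\rm GL} & (\text{if }\|\Phi^\tp\by\|_2>\|\Phi\|_F),
\end{cases}\label{eq:GLrule}
\end{align}
where $\lambda^*_{\rm GL}$ is the only stationary point of $Z_{\rm GL}$.
In the second case, $\hat\lambda_{\rm ridge}$ is also unique and finite, and
\begin{align}
(m-1)\,\hat\lambda_{\rm ridge}<(\lambda^*_{\rm GL})^2<\sqrt{(m+3)(m+5)}\;\hat\lambda_{\rm ridge}. \label{eq:general}
\end{align}
If $A=nI$ and $\ty:=\Phi^\tp\by/\sqrt n$, the second case is $\|\ty\|_2>\sqrt m$, and then
\begin{align}
\sqrt{\frac{m^2n}{\|\ty\|_2^2-m}}<\lambda^*_{\rm GL}<\sqrt{\frac{(m+3)mn}{\|\ty\|_2^2-m}} . \label{eq:white}
\end{align}
Both constants in \eqref{eq:white} are optimal for every $m$.
The upper constant in \eqref{eq:general} is optimal for every $m\ge2$.
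\end{theorem}

Theorem~1 of \cite{yw2025} consists of \eqref{eq:GLrule} and the upper bound in \eqref{eq:white}, for $A=nI$ and $m\in\{1,3\}$.
By Thm.~\ref{thm:radial} below, hypothesis \eqref{eq:trace} cannot be weakened: for every other design, \eqref{eq:GLrule} is false for some $\by$.

The rule \eqref{eq:GLrule} and the uniqueness statements are special cases of Thm.~\ref{thm:radial}.
The remaining assertions are Props.~\ref{prop:bounds} and \ref{prop:sharp}.
They rest on Prop.~\ref{prop:ridge}, which describes the ridge marginal likelihood as a function of the prior variance $v$:
\begin{align}
R(v):=z_{\rm ridge}(1/v)=\prod_{i=1}^m(1+a_iv)^{-1/2}\exp\frac{b_i^2v}{2(1+a_iv)} . \label{eq:R}
\end{align}
In these three propositions we assume \eqref{eq:trace} and $\|\bb\|_2^2>\tr A$, and we write $v_0:=1/\hat\lambda_{\rm ridge}$.

\begin{proposition}\label{prop:ridge}
We have $R'(v)/R(v)=(v_0-v)H(v)$, where $H$ is a rational function that is finite and positive on $[0,\infty)$ and satisfies
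\begin{align}
-\frac2v<\frac{H'(v)}{H(v)}<\frac1{v+v_0}\qquad(v>0). \label{eq:H}
\end{align}
If $A=nI$, then $v_0=(\|\ty\|_2^2-m)/(mn)$ and $H(v)=\frac12mn^2(1+nv)^{-2}$.
\end{proposition}
\begin{pf}
We write $H$ as a convex combination of explicit functions, one for each eigenvector, and check \eqref{eq:H} for each of them.
See Appendix~\ref{app:ridge}.
\end{pf}

\begin{proposition}\label{prop:bounds}
The bounds \eqref{eq:general} hold. If $A=nI$, so do the bounds \eqref{eq:white}.
\end{proposition}
\begin{pf}
The function $z_{\rm GL}$ is a gamma mixture of $R$.
Integration by parts turns its stationarity equation into a weighted average that is controlled by \eqref{eq:H}.
The lower bound in \eqref{eq:white} uses a differential equation for the spherical mean of $f$.
See Appendix~\ref{app:bounds}.
\end{pf}

\begin{proposition}\label{prop:sharp}
If $A=nI$, the ratio $(\lambda^*_{\rm GL})^2/\hat\lambda_{\rm ridge}$ tends to $m+3$ as $\|\ty\|_2\downarrow\sqrt m$ and to $m$ as $\|\ty\|_2\to\infty$.
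If $m\ge2$, $A=\diag(1,\dots,1,1+\sqrt m)$ and $\bb=(b_1,0,\dots,0)^\tp$, it tends to $\sqrt{(m+3)(m+5)}$ as $b_1^2\downarrow\tr A$.
\end{proposition}
\begin{pf}
We pass to the limit in the stationarity equation. See Appendix~\ref{app:sharp}.
\end{pf}

\subsection{Empirical Bayes Estimator for General Radial Regularization Model}\label{sec:radial}
\begin{theorem}\label{thm:radial}
Let $h$ be any radial regularizer and let $\Phi\in\setR^{n\times m}$ be any nonzero matrix.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ satisfies the trace condition \eqref{eq:trace}.
\item[(b)] $Z$ is quasiconcave for every $\by$.
\item[(c)] $\lambda=\infty$ maximizes $Z$ for every $\by$ with $\|\Phi^\tp\by\|_2\le\|\Phi\|_F$.
\end{enumerate}
When they hold, the empirical Bayes estimator is unique, and
\begin{align}
\hat\lambda=
\begin{cases}
\infty & (\text{if }\|\Phi^\tp\by\|_2\le\|\Phi\|_F),\\
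\lambda^* & (\text{if }\|\Phi^\tp\by\|_2>\|\Phi\|_F).
\end{cases}\label{eq:rule}
\end{align}
In the first case, $Z'>0$ on $(\lambda_0,\infty)$.
In the second case, $\lambda^*\in(\lambda_0,\infty)$, with $Z'>0$ on $(\lambda_0,\lambda^*)$ and $Z'<0$ on $(\lambda^*,\infty)$.
\end{theorem}

For radial regularizers, this settles when the quasiconcavity hypothesis of \cite[Thm.~2]{yw2025} holds for all responses.
The answer does not depend on the regularizer.
The reason is that every radial prior is a mixture of uniform distributions on balls.
Let $B(t)$ be the average of $f$ over the ball $\{\|\bw\|_2^2\le2t\}$, and put
\begin{align}
U(t):=(2\pi)^{-m/2}\int_{\|\bw\|_2^2\le2t}f(\bw)\,d\bw=\frac{t^{m/2}B(t)}{\Gamma(m/2+1)} . \label{eq:U}
\end{align}
If $\bm\xi$ is uniform on the unit ball, then $B(t)=E[f(\sqrt{2t}\,\bm\xi)]$, and $\Phi\bm\xi\ne\bm0$ almost surely.
Thus $B$ is positive, bounded and smooth on $(0,\infty)$, and dominated convergence gives
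\begin{align}
B(0+)=1,\qquad B(\infty)=0. \label{eq:Blimits}
\end{align}
Proposition~\ref{prop:identity} represents $B'$, Prop.~\ref{prop:shape} determines its sign, and Prop.~\ref{prop:transfer} passes from $B$ to $Z$.
We write $(g_1*g_2)(t)=\int_0^tg_1(t-s)g_2(s)ds$ and define
\begin{align}
k_i(s):=(1-a_is)e^{-a_is},\qquad
S(s):=\sum_{j=1}^ma_je^{-a_js},\qquad
K(s):=\sum_{i=1}^mb_i^2k_i(s)-S(s).
\end{align}

\begin{proposition}\label{prop:identity}
For every $\Phi$, $\by$ and $t>0$,
\begin{align}
2t\,U(t)\,\frac{B'(t)}{B(t)}=(U*K)(t). \label{eq:identity}
\end{align}
Moreover, $U'>0$ and $U$ is log-concave on $(0,\infty)$.
\end{proposition}
\begin{pf}
The two sides have the same Laplace transform. Log-concavity follows from Pr\'ekopa's theorem.
See Appendix~\ref{app:identity}.
\end{pf}

\begin{proposition}\label{prop:shape}
Assume \eqref{eq:trace}.
If $\|\bb\|_2^2\le\tr A$, then $B'<0$ on $(0,\infty)$.
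Otherwise there is $t_0>0$ with $B'>0$ on $(0,t_0)$ and $B'<0$ on $(t_0,\infty)$.
\end{proposition}
\begin{pf}
We divide \eqref{eq:identity} by $U*S$ and show that each ratio $(U*k_i)/(U*S)$ with $a_i>0$ decreases strictly from $1/\tr A$.
See Appendix~\ref{app:shape}.
\end{pf}

\begin{proposition}\label{prop:transfer}
For every radial regularizer, every $\Phi\ne0$ and every $\by$, the following hold.
\begin{enumerate}
\item $z(\lambda)\to0$ as $\lambda\downarrow\lambda_0$, and $z(\lambda)\to1$ as $\lambda\to\infty$.
If $B'$ has a constant strict sign on some interval $(0,\varepsilon)$, then $z(\lambda)-1$ has that sign for all large $\lambda$.
\item If $B'<0$ on $(0,\infty)$, then $z'>0$ on $(\lambda_0,\infty)$.
\item If $B'>0$ on $(0,t_0)$ and $B'<0$ on $(t_0,\infty)$ for some $t_0>0$, then $z$ has exactly one stationary point $\lambda^*$, with $z'>0$ to its left and $z'<0$ to its right.
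\end{enumerate}
\end{proposition}
\begin{pf}
The mixing distribution of the balls is an exponential family in $\lambda$, so a variation-diminishing argument applies.
See Appendix~\ref{app:transfer}.
\end{pf}

\medskip
\begin{pf}[Proof of Thm.~\ref{thm:radial}]
If (a) holds, Props.~\ref{prop:shape} and \ref{prop:transfer} give the stated signs of $Z'$.
These imply \eqref{eq:rule}, (b) and (c).

Suppose that (a) fails. We have
\begin{align}
K(0)=\|\bb\|_2^2-\tr A,\qquad K'(0)=\tr A^2-2\bb^\tp A\bb .
\end{align}
Let $\bm e$ be a unit eigenvector for $a_{\min}$, and put
\begin{align}
\by_0:=\frac{\sqrt{\tr A}}{a_{\min}}\,\Phi\bm e,\qquad\text{so that}\qquad \Phi^\tp\by_0=\sqrt{\tr A}\;\bm e. \label{eq:y0}
\end{align}
For this response, $K(0)=0$ and $K'(0)=\tr A^2-2a_{\min}\tr A>0$.
By \eqref{eq:identity}, $B'>0$ near $0$, so Prop.~\ref{prop:transfer} gives $z(\lambda_1)>1$ for some $\lambda_1$.

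Now take $\by=(1-\delta)\by_0$ with $\delta>0$ small.
By continuity in $\by$, we still have $z(\lambda_1)>1$, whereas $\|\Phi^\tp\by\|_2<\|\Phi\|_F$.
Hence (c) fails.
For this response $K(0)<0$, so $B'<0$ near $0$, and $z(\lambda_2)<1$ for some $\lambda_2>\lambda_1$.
Since $z\to1$, there is $\lambda_3>\lambda_2$ with $z(\lambda_3)>z(\lambda_2)$.
Hence (b) fails.
\end{pf}

\section{Discussion}\label{sec:discussion}
\subsection{Quasiconcavity of $Z(\lambda)$}
Condition \eqref{eq:trace} always holds in rank one.
In rank two, it says that the ratio of the nonzero eigenvalues is at most $1+\sqrt2$.
Thus $\Phi=\diag(1,2)$ and $\by=(y_1,0)^\tp$, with $y_1$ slightly below $\sqrt5$, disprove \cite[Conj.~1]{yw2025} for ridge and group lasso.

For random designs, the condition has a sharp threshold.
Let $\Phi$ have independent standard Gaussian entries, let $N=\max(m,n)\to\infty$, and suppose that $\min(m,n)/N\to\gamma\in(0,1)$.
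Then $\tr A^2/(N\tr A)\to1+\gamma$ and $a_{\min}/N\to(1-\sqrt\gamma)^2$ in probability~\cite{baisilverstein}.
Since $2(1-\sqrt\gamma)^2-(1+\gamma)=1-4\sqrt\gamma+\gamma$, the probability that $Z$ is quasiconcave for all $\by$ tends to one if $\gamma<7-4\sqrt3\approx0.072$, and to zero if $\gamma>7-4\sqrt3$.
This does not conflict with the experiments of \cite{yw2025}, where $\by$ was drawn at random.
The response \eqref{eq:y0} is aligned with the weakest direction of the design.

The next result shows that homogeneous non-radial regularizers do not admit a larger set of spectra.

\begin{proposition}\label{prop:nonradial}
Let $h$ be continuous, positive away from $\bm0$, and absolutely homogeneous of degree $\kappa>0$.
If $\Phi$ violates \eqref{eq:trace}, there is an orthogonal matrix $P$ such that statement (c) of Thm.~\ref{thm:radial} fails for the design $\Phi P$.
\end{proposition}
\begin{pf}
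Averaging over $P$ makes the prior rotation invariant. See Appendix~\ref{app:nonradial}.
\end{pf}

\subsection{On the Application of Theorem~\ref{thm:radial}}
Condition \eqref{eq:trace} can be checked before any response is observed.
When it holds, one comparison of norms decides ARD, and a finite estimator can be found by bisection on the sign of $Z'$.
For a penalty $\sum_g\lambda_g\|\bw_g\|_2$ with disjoint groups and mutually orthogonal column blocks, $z$ is a product over the groups.
Theorem~\ref{thm:GL} then applies to each block that satisfies \eqref{eq:trace}, without whitening inside the block.

When \eqref{eq:trace} fails, the identity \eqref{eq:identity} still gives a test.
For $a_i>0$, put $\tau_i:=\max_{0\le s\le1/a_i}k_i(s)/S(s)$.

\begin{proposition}\label{prop:screen}
For every radial regularizer and every $\Phi\ne0$, we have $\hat\lambda=\infty$ if $\sum_{i:a_i>0}\tau_ib_i^2\le1$, and $\hat\lambda<\infty$ if $\|\Phi^\tp\by\|_2>\|\Phi\|_F$.
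\end{proposition}
\begin{pf}
Since $k_i\le0$ on $[1/a_i,\infty)$, we have $k_i\le\tau_iS$ on $[0,\infty)$.
The first hypothesis therefore gives $K\le0$.
The zeros of $K$ are isolated, because $K$ is analytic and is negative for $s\ge1/a_{\min}$.
Hence $B'<0$ by \eqref{eq:identity}, and part 2 of Prop.~\ref{prop:transfer} applies.
The second hypothesis gives $K(0)>0$, so $B'>0$ near $0$, and part 1 applies.
\end{pf}
Under \eqref{eq:trace}, every $\tau_i$ equals $1/\tr A$ (Appendix~\ref{app:shape}), and the two tests are complementary.

\section{Conclusion}
For every radial regularizer, the inequality $\tr A^2\le2a_{\min}\tr A$ characterizes the designs for which the marginal likelihood is quasiconcave, and the ARD rule is exact, for all responses.
For the group lasso, this removes the restrictions to $m\in\{1,3\}$ and to whitened designs, and it leads to two-sided bounds on the estimator.
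We do not claim that the lower constant $m-1$ in \eqref{eq:general} is optimal.
For non-radial regularizers, such as the lasso with $m\ge2$ or several groups sharing one $\lambda$, we have proved only the necessity statement in Prop.~\ref{prop:nonradial}.

\appendices

\section{Proof of Prop.~\ref{prop:ridge}}\label{app:ridge}
In this appendix, $i$ and $j$ range over the indices of the nonzero eigenvalues.
Put
\[
T(v):=\sum_j\frac{a_j}{1+a_jv},\qquad F_i(v):=(1+a_iv)^2T(v),\qquad c_i:=\frac{b_i^2}{F_i(v_0)} .
\]
By \eqref{eq:R}, $2R'/R=\sum_ib_i^2(1+a_iv)^{-2}-T(v)$.
Since $R'(v_0)=0$, we have $\sum_ic_i=1$, and therefore
\[
\frac{2R'(v)}{R(v)}=\sum_ic_i\,\frac{F_i(v_0)-F_i(v)}{(1+a_iv)^2}.
\]
The decomposition
\[
\frac{a_j(1+a_iv)^2}{1+a_jv}=\frac{a_i^2(1+a_jv)}{a_j}+\frac{2a_i(a_j-a_i)}{a_j}+\frac{(a_j-a_i)^2}{a_j(1+a_jv)}
\]
gives $F_i(v)-F_i(v_0)=(v-v_0)J_i(v)$, where
\begin{align}
J_i(v)&=\sum_j\Bigl(a_i^2-\frac{(a_j-a_i)^2}{(1+a_jv)(1+a_jv_0)}\Bigr)
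=(2a_i\tr A-\tr A^2)+\sum_j(a_j-a_i)^2\psi_j(v), \label{eq:J}\\
\psi_j(v)&:=1-\frac1{(1+a_jv)(1+a_jv_0)}=\frac{a_j(v+v_0)+a_j^2vv_0}{(1+a_jv)(1+a_jv_0)} .\nonumber
\end{align}
Thus $R'/R=(v_0-v)H$ with
\begin{align}
H(v)=\frac12\sum_i\frac{c_iJ_i(v)}{(1+a_iv)^2}. \label{eq:Hformula}
\end{align}

The constant $2a_i\tr A-\tr A^2$ in \eqref{eq:J} is nonnegative by \eqref{eq:trace}.
It is positive if all the $a_j$ are equal, and otherwise the last sum in \eqref{eq:J} is positive.
Hence $J_i>0$ on $[0,\infty)$. Furthermore,
\[
0\le(v+v_0)\psi_j'(v)=\frac{a_j(v+v_0)}{(1+a_jv)^2(1+a_jv_0)}\le\psi_j(v),
\]
so $0\le J_i'/J_i\le1/(v+v_0)$.
The logarithmic derivative of $(1+a_iv)^{-2}$ lies in $(-2/v,0)$.
Therefore every nonzero summand of \eqref{eq:Hformula} satisfies \eqref{eq:H}, and so does the sum.

If $A=nI$, then $2R'/R=n(\|\ty\|_2^2-m-mnv)/(1+nv)^2$, which gives the last assertion.

\section{Proof of Prop.~\ref{prop:bounds}}\label{app:bounds}
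\emph{(A) The bounds \eqref{eq:general} and the upper bound in \eqref{eq:white}.}
Put $\alpha:=(m+1)/2$ and $\theta:=\lambda^2/2$.
The formula
\[
\int_0^\infty v^{-1/2}e^{-r^2/(2v)-\lambda^2v/2}dv=\frac{\sqrt{2\pi}}{\lambda}e^{-\lambda r}
\]
shows that the group lasso prior is the mixture of $\mathcal N(\bm0,vI)$ over a gamma variable $v$ with shape $\alpha$ and rate $\theta$~\cite{kyung}.
Hence
\[
z_{\rm GL}(\lambda)=\frac1{\Gamma(\alpha)}\int_0^\infty R(x/\theta)x^{\alpha-1}e^{-x}dx .
\]
Both $R$ and $R'$ are bounded, so we may differentiate under the integral.
At $\lambda=\lambda^*_{\rm GL}$ this gives
\begin{align}
\int_0^\infty\rho(v)R'(v)\,dv=0,\qquad\rho(v):=v^\alpha e^{-\theta v}. \label{eq:stat}
\end{align}
The quantity to be bounded is $(\lambda^*_{\rm GL})^2/\hat\lambda_{\rm ridge}=2\theta v_0$.
Define
\begin{align*}
G_1&:=\frac1H,& Q_1&:=\frac v\theta,& \mu_1&:=\frac{\alpha+1}\theta,\\
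G_2&:=\frac{v+v_0}H,& Q_2&:=\frac{v^2}\theta+\frac{(\alpha+2)v}{\theta^2},& \mu_2&:=\frac{(\alpha+1)(\alpha+2)}{\theta^2},
\end{align*}
and $W_l:=Q_l+G_l$ for $l=1,2$.
Then $R'/R=(v_0^l-v^l)/G_l$ and $(\rho Q_l)'=(\mu_l-v^l)\rho$. Consequently,
\begin{align*}
\Bigl(\frac{\rho RQ_l}{W_l}\Bigr)'
&=\frac{\rho R}{W_l}\Bigl(\mu_l-v^l+\frac{Q_l(v_0^l-v^l)}{G_l}-\frac{Q_lW_l'}{W_l}\Bigr)
=\rho R'+\frac{\rho R}{W_l}\Bigl(\mu_l-v_0^l-\frac{Q_lW_l'}{W_l}\Bigr).
\end{align*}
Every term is integrable on $(0,\infty)$, because $W_l$ is rational, finite and positive on $[0,\infty)$.
Since $0\le Q_l/W_l\le1$, the function $\rho RQ_l/W_l$ vanishes at both ends.
Integrating and using \eqref{eq:stat}, we obtain
\begin{align}
\mu_l-v_0^l=\Bigl\langle\frac{Q_lW_l'}{W_l}\Bigr\rangle_l, \label{eq:avg}
\end{align}
where $\langle\cdot\rangle_l$ is the mean under the probability density proportional to $\rho R/W_l$.
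We use \eqref{eq:avg} three times.
\begin{itemize}
\item The right inequality in \eqref{eq:H} gives $G_2'>0$, so $W_2'>0$ and $v_0^2<\mu_2$.
This is $2\theta v_0<\sqrt{(m+3)(m+5)}$.
\item The left inequality in \eqref{eq:H} gives $vG_1'<2G_1$, so $vW_1'<2W_1$ and $Q_1W_1'/W_1<2/\theta$.
Hence $\mu_1-v_0<2/\theta$, which is $2\theta v_0>m-1$.
\item If $A=nI$, then $H'<0$, so $W_1'>0$ and $v_0<\mu_1$.
This is $2\theta v_0<m+3$, the upper bound in \eqref{eq:white}.
\end{itemize}

\emph{(B) The lower bound in \eqref{eq:white}.}
Taking $\sqrt n\,\bw$ as the new variable replaces $\lambda$ by $\lambda/\sqrt n$.
We may therefore assume that $f(\bw)=\exp(\ty^\tp\bw-\|\bw\|_2^2/2)$.
With $Y:=\|\ty\|_2^2$ and $\lambda^*$ the maximizer in this scaling, we must show that $Y-m>(m/\lambda^*)^2$.

Let $M(r)$ be the mean of $f$ on the sphere of radius $r$.
It extends to a smooth even function of $r$, and $M$, $M'$ and $M''$ are bounded.
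Put $I_k(\lambda):=\int_0^\infty r^kM'(r)e^{-\lambda r}dr$.
From $z(\lambda)=\Gamma(m)^{-1}\int_0^\infty M(x/\lambda)x^{m-1}e^{-x}dx$ we get
\[
z'(\lambda)=-\lambda^{m-1}I_m(\lambda)/\Gamma(m).
\]
By Thm.~\ref{thm:radial}, $I_m(\lambda^*)=0$ and $I_m>0$ on $(\lambda^*,\infty)$. It follows that
\[
I_{m-1}(\lambda^*)=\int_{\lambda^*}^\infty I_m(\lambda)\,d\lambda>0 .
\]
Let $E_*$ denote the mean under the density proportional to $r^{m-1}M(r)e^{-\lambda^*r}$, which is the posterior density of $\|\bw\|_2$.
Integrating by parts in $I_m(\lambda^*)=0$ gives
\begin{align}
E_*[r]=m/\lambda^*. \label{eq:postmean}
\end{align}

Direct differentiation shows that $\Delta f+2\bw^\tp\nabla f=(Y-m-\|\bw\|_2^2)f$.
Taking spherical means, we find
\[
r^{1-m}(r^{m-1}M')'+2rM'=(Y-m-r^2)M .
\]
We multiply by $r^{m-1}e^{-\lambda^*r}$ and integrate.
There is no boundary term, since $M'(0)=0$. Thus
\[
\int_0^\infty(Y-m-r^2)r^{m-1}M(r)e^{-\lambda^*r}dr=\lambda^*I_{m-1}(\lambda^*)+2I_m(\lambda^*)>0 .
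\]
Therefore $Y-m>E_*[r^2]\ge(E_*[r])^2=(m/\lambda^*)^2$.

\section{Proof of Prop.~\ref{prop:sharp}}\label{app:sharp}
We keep the notation of Appendices~\ref{app:ridge} and \ref{app:bounds}.
For $l=1,2$, Eq.~\eqref{eq:stat} can be written as
\begin{align}
(\theta v_0)^l=\frac{\int_0^\infty x^{\alpha+l}e^{-x}\,(R/G_l)(x/\theta)\,dx}{\int_0^\infty x^{\alpha}e^{-x}\,(R/G_l)(x/\theta)\,dx}. \label{eq:ratio}
\end{align}
For fixed $A$ and bounded $\bb$, the function $R$ is uniformly bounded, and $R(v)\to1$ uniformly in $\bb$ as $v\to0$.

(A) Let $A=nI$ and $\|\ty\|_2\downarrow\sqrt m$.
Then $v_0\to0$, and $\theta\to\infty$ by the lower bound in \eqref{eq:white}.
The function $1/G_1=H$ is bounded and tends to $mn^2/2$ as $v\to0$.
Dominated convergence in \eqref{eq:ratio} with $l=1$ gives $\theta v_0\to\alpha+1$, that is, $2\theta v_0\to m+3$.

(B) Let $m\ge2$, $a:=1+\sqrt m$, $A=\diag(1,\dots,1,a)$ and $\bb=(b_1,0,\dots,0)^\tp$.
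Equality holds in \eqref{eq:trace}.
We have $F_1(v_0)=b_1^2$ and $F_1(0)=\tr A$, and $F_1$ is strictly increasing because its divided differences \eqref{eq:J} are positive.
Hence $v_0\to0$ as $b_1^2\downarrow\tr A$, and $\theta\to\infty$ by the lower bound in \eqref{eq:general}.
By \eqref{eq:J} and \eqref{eq:Hformula},
\[
\frac1{G_2(v)}=\frac{m\bigl(a+a^2vv_0/(v+v_0)\bigr)}{2(1+v)^2(1+av)(1+av_0)} .
\]
This is at most $ma/2$, and it tends to $ma/2$ as $(v,v_0)\to(0,0)$.
Equation~\eqref{eq:ratio} with $l=2$ gives $(\theta v_0)^2\to(\alpha+1)(\alpha+2)$, that is, $2\theta v_0\to\sqrt{(m+3)(m+5)}$.

(C) Let $A=nI$ and $Y\to\infty$, in the scaling of Appendix~\ref{app:bounds}(B).
By \eqref{eq:white}, eventually $\lambda^*\le1$.
The posterior of $\bm g:=\bw-\ty$ is the standard Gaussian distribution reweighted by $e^{-\lambda^*(\|\ty+\bm g\|_2-\|\ty\|_2)}$.
This weight lies between $e^{-\|\bm g\|_2}$ and $e^{\|\bm g\|_2}$, so the posterior mean of $\|\bm g\|_2$ stays bounded.
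By \eqref{eq:postmean}, $m/\lambda^*=\sqrt Y+O(1)$.
The ratio in question equals $(\lambda^*)^2(Y-m)/m$, which therefore tends to $m$.

\section{Proof of Prop.~\ref{prop:identity}}\label{app:identity}
Pr\'ekopa's theorem~\cite{prekopa} states that if a nonnegative function of $(t,\bw)$ is jointly log-concave, then its integral over $\bw$ is log-concave in $t$.
The set $\{(t,\bw):\|\bw\|_2^2\le2t\}$ is convex and $f$ is log-concave, so $U$ is log-concave.

With $M(r)$ the mean of $f$ on the sphere of radius $r$, polar coordinates give $U'(t)=t^{m/2-1}M(\sqrt{2t})/\Gamma(m/2)>0$.
For $p>0$, a Gaussian integral gives
\[
L(p):=\int_0^\infty e^{-pt}U'(t)\,dt=(2\pi)^{-m/2}\int e^{-p\|\bw\|_2^2/2}f(\bw)\,d\bw
=\prod_{i=1}^m(p+a_i)^{-1/2}\exp\frac{b_i^2}{2(p+a_i)} .
\]
By \eqref{eq:U}, the left side of \eqref{eq:identity} equals $2tU'(t)-mU(t)$.
Since $U(0)=0$, the Laplace transform of $U$ is $L(p)/p$.
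The left side of \eqref{eq:identity} therefore has the transform
\[
-2L'(p)-\frac mpL(p)
=L(p)\sum_{i=1}^m\Bigl(\frac{b_i^2}{(p+a_i)^2}+\frac1{p+a_i}-\frac1p\Bigr)
=\frac{L(p)}p\sum_{i=1}^m\Bigl(\frac{b_i^2\,p}{(p+a_i)^2}-\frac{a_i}{p+a_i}\Bigr).
\]
The transform of $k_i$ is $p/(p+a_i)^2$, so the last sum is the transform of $K$.
Both sides of \eqref{eq:identity} are continuous and of polynomial growth, and they have the same transform.
Hence they are equal.

\section{Proof of Prop.~\ref{prop:shape}}\label{app:shape}
We use a strict form of the classical fact that convolution with a log-concave function preserves a single sign change~\cite{karlin}.

\begin{lemma}\label{lem:cross}
Let $g$ be continuous on $[0,\infty)$, positive on $(0,s_0)$ and negative on $(s_0,\infty)$, where $0\le s_0<\infty$.
If $(U*g)(t_1)=0$ for some $t_1>0$, then $(U*g)(t_2)<0$ for every $t_2>t_1$.
\end{lemma}
\begin{pf}
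Since $U>0$ on $(0,\infty)$, the hypothesis forces $0<s_0<t_1$.
By log-concavity, $q(s):=U(t_2-s)/U(t_1-s)$ is nondecreasing on $(0,t_1)$.
Thus $(q(s)-q(s_0))g(s)\le0$ there, and
\[
\int_0^{t_1}U(t_2-s)g(s)\,ds\le q(s_0)\,(U*g)(t_1)=0 .
\]
The remaining integral over $(t_1,t_2)$ is strictly negative.
\end{pf}

Fix $i$ with $a_i>0$, and put $N_i:=U*k_i$ and $D:=U*S>0$.

\emph{Step 1: $k_i/S$ is strictly decreasing on $[0,1/a_i]$.}
The function $S$ is a positive combination of exponentials, so it is log-convex.
Hence $-S'(s)/S(s)\le-S'(0)/S(0)=\tr A^2/\tr A$.
For $0<s<1/a_i$, condition \eqref{eq:trace} gives
\[
\Bigl(\log\frac{k_i}S\Bigr)'(s)=-a_i-\frac{a_i}{1-a_is}-\frac{S'(s)}{S(s)}<-2a_i+\frac{\tr A^2}{\tr A}\le0 .
\]
Also $k_i\le0$ on $[1/a_i,\infty)$.
Consequently, for every $c>0$, the function $g=k_i-cS$ has the sign pattern required in Lemma~\ref{lem:cross}.

\emph{Step 2: $N_i>0$.}
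We have $k_i(s)=(se^{-a_is})'$ and $U(0)=0$. Integration by parts gives
\[
N_i(t)=\int_0^tU'(t-s)\,se^{-a_is}ds>0 .
\]

\emph{Step 3: $N_i/D$ decreases strictly from $1/\tr A$.}
Let $0<t_1<t_2$, and put $c:=N_i(t_1)/D(t_1)$, which is positive by Step 2.
Then $U*(k_i-cS)$ vanishes at $t_1$.
Step 1 and Lemma~\ref{lem:cross} give $N_i(t_2)/D(t_2)<c$.
Moreover, $N_i(t)/D(t)$ is a weighted mean of $k_i/S$ over $(0,t)$, so it tends to $k_i(0)/S(0)=1/\tr A$ as $t\downarrow0$.

\emph{Step 4: the sign of $B'$.}
By \eqref{eq:identity}, $B'(t)$ has the sign of
\[
\Psi(t):=\sum_{i:a_i>0}b_i^2\,\frac{N_i(t)}{D(t)}-1 .
\]
If $\bb=\bm0$, then $\Psi=-1$.
Otherwise $\Psi$ is continuous and strictly decreasing, with $\Psi(0+)=\|\bb\|_2^2/\tr A-1$.
Thus $\Psi<0$ everywhere when $\|\bb\|_2^2\le\tr A$.
When $\|\bb\|_2^2>\tr A$, $\Psi$ is positive near $0$, and it takes negative values by \eqref{eq:Blimits}.
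It then has exactly one zero $t_0$, where it changes sign.

\section{Proof of Prop.~\ref{prop:transfer}}\label{app:transfer}
Since $C(\lambda)<\infty$ for some $\lambda$, the function $\eta$ is unbounded.
For $x>0$, the set $\{h\le x\}$ is therefore the ball of radius $\eta^{-1}(x)$.
Let $V(x)$ be its volume, and let $\beta(x):=B(\eta^{-1}(x)^2/2)$ be the average of $f$ over it.
The function $\beta$ is bounded and continuous, and it has the same monotonicity pattern and limits as $B$.
Inserting $e^{-\lambda h(\bw)}=\lambda\int_{h(\bw)}^\infty e^{-\lambda x}dx$ and using Fubini's theorem, we obtain
\[
z(\lambda)=\frac{\int_0^\infty\beta(x)V(x)e^{-\lambda x}dx}{\int_0^\infty V(x)e^{-\lambda x}dx}=E_\lambda[\beta(X)],
\]
where $X$ has density proportional to $V(x)e^{-\lambda x}$.
The denominator equals $C(\lambda)/\lambda$.
This is an exponential family on the open interval $(\lambda_0,\infty)$, so $X$ has all moments and we may differentiate under the integral:
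\begin{align}
z'(\lambda)=-E_\lambda\bigl[(\beta(X)-z(\lambda))X\bigr],\qquad
z''(\lambda)=E_\lambda\bigl[(\beta(X)-z(\lambda))(X-E_\lambda X)^2\bigr]. \label{eq:derivs}
\end{align}

1) As $\lambda\downarrow\lambda_0$, the denominator tends to infinity by monotone convergence.
Indeed, its limit is $\int_0^\infty V=\infty$ if $\lambda_0=0$, and $C(\lambda_0)/\lambda_0=\infty$ otherwise.
Hence $X\to\infty$ in probability, and $z(\lambda)\to0$ by \eqref{eq:Blimits}.

For fixed $\varepsilon>0$ and $\lambda\to\infty$, we have $\int_\varepsilon^\infty Ve^{-\lambda x}dx=O(e^{-\lambda\varepsilon})$, whereas $\int_{\varepsilon/4}^{\varepsilon/2}Ve^{-\lambda x}dx\ge ce^{-\lambda\varepsilon/2}$ with $c>0$.
Hence $X\to0$ in probability, and $z(\lambda)\to1$.
Suppose that $B'$ has a constant strict sign near $0$.
Then $\beta-1$ has that sign on some interval $(0,\varepsilon)$ and is bounded away from zero on $[\varepsilon/4,\varepsilon/2]$.
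The same two estimates show that $\int_0^\infty(\beta-1)Ve^{-\lambda x}dx$ has that sign for large $\lambda$.

2) If $\beta$ is strictly decreasing, then $z'(\lambda)=-\mathrm{Cov}_\lambda(\beta(X),X)>0$.

3) Suppose that $z'(\lambda)=0$.
Since $0<z(\lambda)<\max\beta$ and $\beta(\infty)=0$, the set $\{x>0:\beta(x)>z(\lambda)\}$ is an interval $(x_1,x_2)$ with $0\le x_1<x_2<\infty$.
The variable $\beta(X)-z(\lambda)$ is orthogonal to $1$, and by \eqref{eq:derivs} it is also orthogonal to $X$.
In the formula for $z''$, we may therefore replace $(X-E_\lambda X)^2$ by any monic quadratic in $X$. This gives
\[
z''(\lambda)=E_\lambda\bigl[(\beta(X)-z(\lambda))(X-x_1)(X-x_2)\bigr]<0,
\]
because the integrand is nonpositive everywhere and negative on $(x_1,x_2)$.
Thus every stationary point is a strict local maximum.
There is at most one, since two of them would enclose a local minimum.
By part 1, $z$ has limits $0$ and $1$ at the two ends and exceeds $1$ somewhere, so it attains its maximum at an interior point $\lambda^*$.
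As $z'$ has no other zero, it is positive to the left of $\lambda^*$ and negative to the right.

\section{Proof of Prop.~\ref{prop:nonradial}}\label{app:nonradial}
Take $\by=\by_0$ from \eqref{eq:y0}.
Then $K(s)=K'(0)s+O(s^2)$ with $K'(0)>0$.
Since $U(t)\sim t^{m/2}/\Gamma(m/2+1)$ as $t\downarrow0$, Eq.~\eqref{eq:identity} shows that $B'(t)/t$ has a positive limit.
The spherical mean $M(r)$ of $f$ is an even entire function, and
\[
B(t)=m\int_0^1M(\sqrt{2t}\,s)s^{m-1}ds .
\]
Comparing Taylor coefficients gives $M(r)=1+cr^4+O(r^6)$ with $c>0$.
Because $M$ is positive, there is $c'>0$ such that $M(r)\ge1+cr^4-c'r^6$ for all $r\ge0$.

Let $\bw$ have density $p(\bw|1)$.
It has all moments, since $h(\bw)$ is at least a positive multiple of $\|\bw\|_2^\kappa$.
By homogeneity, the normalized marginal likelihood for the design $\Phi P$ is $z_P(\lambda)=E[f(\lambda^{-1/\kappa}P\bw)]$, which tends to $1$ as $\lambda\to\infty$.
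Averaging over the Haar distribution on the orthogonal group gives
\[
E_P[z_P(\lambda)]=E\bigl[M(\lambda^{-1/\kappa}\|\bw\|_2)\bigr]
\ge1+c\,\lambda^{-4/\kappa}E\|\bw\|_2^4-c'\lambda^{-6/\kappa}E\|\bw\|_2^6 .
\]
The right side exceeds $1$ for large $\lambda$, so $z_P(\lambda)>1$ for some $P$ and $\lambda$.
On the other hand, $\|(\Phi P)^\tp\by_0\|_2=\sqrt{\tr A}=\|\Phi P\|_F$.
Hence (c) fails for $\Phi P$.

\end{document}
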